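\documentclass[acmsmall,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Optimal Parallel Scheduling under Heterogeneous Concave Speedups and Budgets of Bounded Fluctuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jobs that share a cluster scale differently with the resources they receive, and the size of the cluster changes over time. The SmartFill algorithm of Li, Ju, Eryilmaz and Shroff minimizes weighted completion time when all jobs have one concave speedup function, the budget is constant, and shorter jobs have weights at least as large. Heterogeneous speedups and time-varying budgets were left open. Even for a constant budget, the best approximation ratio we know of for heterogeneous concave speedups is $2+\eps$.

We obtain the ratio $1+\eps$. Each job may have its own time-independent concave speedup function, weight and release time, and the budget may vary within a factor $\rho$. Our offline algorithm, \emph{QuotaFill}, runs in time $F(\rho/\eps)$ times a fixed polynomial, where $F$ is doubly exponential. For any sum of non-decreasing job-dependent costs, it attains the optimal cost up to a factor $1+\eps$ in the completion times. We also show that neither the bound on the budget's fluctuation nor the time-independence of the speedups can be dropped, even for unit weights. If $\rho$ is unbounded, every constant ratio is NP-hard to achieve. If instead the speedup functions vary over time within a sufficiently large constant factor $\rho$, the ratio $\rho^{c}$ is NP-hard to achieve for an absolute constant $c>0$.
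\end{abstract}

\maketitle

\section{Introduction}

A shared computing cluster runs many kinds of jobs at once. Some use hundreds of accelerators efficiently, while others gain little beyond the first few. A concave \emph{speedup function} for each job describes this behavior. The resource available to the jobs also changes, for example with daily power limits. A scheduler must decide which jobs to finish first and how much parallel efficiency to give up for them.

Berg \emph{et al.}~\cite{hesrpt} found the optimal policy when every job has the speedup function $\theta^p$. Li \emph{et al.}~\cite{smartfill} extended this to any common smooth, strictly concave function. Their Consistent Derivative Ratio (CDR) Rule gives a necessary condition for optimality, and their SmartFill algorithm turns it into an optimal schedule. SmartFill relies on jobs finishing in order of size. It therefore assumes a common speedup function, a constant budget, simultaneous arrivals, and weights that do not increase with size. Li \emph{et al.} pose heterogeneous speedups and time-varying budgets as an open problem, because the completion order is then unknown.

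Other work treats heterogeneous speedups under a constant budget. J\"ager \emph{et al.}~\cite{jlz} express the optimum as a minimum of linear functions, one for each completion order, in a class of problems that includes concave speedups. They also obtain a polynomial-time $(2+\eps)$-approximation, which matches the ratio for general polytope scheduling~\cite{jlm,llm}. We know of no better ratio for arbitrary concave speedups. There is a $2$-approximation for speedups that are linear up to a cap~\cite{bbem}, an approximation scheme for identical machines~\cite{afrati}, and a policy for stochastic arrivals that is optimal in a mean-field limit~\cite{meanfield}. For time-varying budgets, Megow and Verschae~\cite{mv} give an approximation scheme when all speedups are linear.

In this paper we give an efficient approximation scheme for heterogeneous, time-independent concave speedups, with release times and with a budget that varies within a factor $\rho$. Each job $i$ may have any non-decreasing cost $f_i(T_i)$ of its completion time. In time $F(\rho/\eps)$ times a fixed polynomial, we find a feasible schedule with
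\[
 \sum_i f_i\big(T_i/(1+\eps)\big)\le J^*,
\]
where $J^*$ is the optimal total cost (Theorem~\ref{thm:main}). For weighted completion time this is a $(1+\eps)$-approximation that uses no extra resource. Unlike SmartFill, the algorithm is not exact. Some loss is unavoidable, since the problem is strongly NP-hard.

The result rests on two structural rules. The \emph{Deferral Rule} confines each job to a bounded number of time cells and frees a little bandwidth everywhere. Under a constant budget one would do this by stretching time~\cite{afrati}, but stretching can move work into a period with a smaller budget. We instead postpone part of each job, and show that the postponed work does not snowball.

The \emph{Anchor Rule} takes the place of the known completion order. It computes a time window for each job, whose endpoints have bounded ratio, such that some near-optimal schedule finishes all jobs within their windows.

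Our algorithm, \emph{QuotaFill}, then reserves capacity by dynamic programming and fills it by linear programming. This pattern comes from Sviridenko and Wiese~\cite{sw} and H\"ohn \emph{et al.}~\cite{hmw}. The latter obtain optimal cost at speed $1+\eps$ on one machine without release times, in polynomial time with an exponent that depends on $\eps$. The Anchor Rule removes that dependence.

Finally, we show that the fully general problem of~\cite{smartfill} has no approximation scheme unless $\mathrm P=\mathrm{NP}$. An unbounded budget ratio suffices for this, and so does a bounded time-dependence of the speedups (Theorem~\ref{thm:hard}).

\section{System Model and Problem Statement}\label{sec:model}

There are $M$ jobs. Job $i$ has a size $x_i>0$, a release time $r_i\ge0$, a speedup function $s_i$ and a cost function $f_i$. The budget at time $t$ is $B(t)$. After scaling the unit of bandwidth, we assume:
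\begin{itemize}
\item $B(t)$ is right-continuous and piecewise constant, and $1/\rho\le B(t)\le1$ for an integer $\rho$;
\item $s_i$ is continuous, concave and non-decreasing on $[0,1]$, with $s_i(0)=0<s_i(1)$;
\item $f_i:[0,\infty)\to[0,\infty)$ is non-decreasing.
\end{itemize}
The sizes, the release times and the finitely many pieces of $B$ are given as rational numbers. At a rational point, we assume that $f_i$ has a rational value computable in polynomial time. We assume that $s_i$ can be evaluated there within any relative error $\eta$, in time polynomial in the input size and $1/\eta$.

A schedule consists of measurable allocations $\theta_i(t)\ge0$. The completion time $T_i$ is the first time at which job $i$ has received service $x_i$. The problem is
\begin{align*}
\text{OPT:}\quad \min\quad & J=\sum_{i=1}^M f_i(T_i)\\
\text{subject to}\quad &\sum_i\theta_i(t)\le B(t)\quad\text{for all }t,\\
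&\int_{r_i}^{T_i}s_i(\theta_i(t))\,dt=x_i,\qquad \theta_i(t)=0\ \text{ for }t\notin[r_i,T_i).
\end{align*}
Let $J^*$ be the infimum of $J$.

Before scaling, the choice $s_i(\theta)=\min\{\theta,1\}$, $B(t)=m$ and $f_i(T)=w_iT$ gives preemptive scheduling on $m$ identical machines. Preemption does not improve the optimum there~\cite{mcn}, and the non-preemptive problem is strongly NP-hard~\cite[SS13]{gj}. So unless $\mathrm P=\mathrm{NP}$, OPT has neither an exact polynomial-time algorithm nor a fully polynomial approximation scheme, even for $\rho=1$.

We use Jensen's inequality in the following form, which holds because $s_i(0)=0$. If $\mu_j\ge0$ and $\sum_j\mu_j\le\mu$, then
\begin{equation}\label{eq:jensen}
 \mu\, s_i\Big(\frac1\mu\sum_j\mu_j\theta_j\Big)\ge\sum_j\mu_j s_i(\theta_j).
\end{equation}
In particular, $s_i(\lambda\theta)\ge\lambda s_i(\theta)$ for $0\le\lambda\le1$.

It suffices to consider schedules that finish by
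\[
 H=\max_i r_i+\rho\sum_i x_i/s_i(1).
\]
To see this, give all unused bandwidth after the last release to the unfinished job of smallest index, including bandwidth freed by jobs that now finish earlier. No completion time increases. While a job remains, $\sum_i s_i(\theta_i(t))/s_i(1)\ge\sum_i\theta_i(t)\ge1/\rho$, so all jobs finish by $H$.

Section~\ref{sec:defer} proves the Deferral Rule and Section~\ref{sec:anchor} the Anchor Rule. Section~\ref{sec:quota} combines them into QuotaFill. Section~\ref{sec:hard} contains the lower bounds.

\section{Deferral Rule}\label{sec:defer}

Fix $\eps\in(0,1]$ with $1/\eps$ an integer. Set
\[
 \eta=\frac{\eps^2}{10\rho},\qquad L=\min\{l\in\mathbb N:(1+\eps)^{1-l}\le\eta\},\qquad D=\frac{L}{\eta^2}.
\]
Let $p=\min_i x_i/s_i(1)$ and choose a rational $t_0\in[p/2,p]$. Every completion time is at least $t_0$. For $k\in\mathbb Z$, put $t_k=t_0(1+\eps)^k$ and $I_k=[t_{k-1},t_k)$, so that $|I_k|=\eps t_{k-1}$. Choose $K=O(\eps^{-1}\log(2H/t_0))$ with $t_{K-1}>H$.

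We divide each $I_k$ into \emph{cells}. For each multiple $b$ of $\eta$, consider the set $\{t\in I_k:b\le B(t)<b+\eta\}$. If it is nonempty, cut it from left to right into $1/\eta$ cells of equal measure. Each of these cells $c$ has \emph{capacity} $b_c=b$. Each cell except the \emph{last} one of its set has a successor $c^+$, with the same measure and capacity. The last cells of $I_k$ have total measure $\eta|I_k|$.

A cell $c$ is \emph{available} to job $i$ if $r_i\le\inf c$. Let $W_k$ be the set of cells of $I_{k-L+1},\dots,I_k$. It has at most $D$ elements.

\begin{theorem}[Deferral Rule]\label{thm:defer}
Take a schedule that finishes by $H$, and define $k_i\in\{2,\dots,K\}$ by $T_i\in I_{k_i-1}$. There are numbers $v_{i,c}\ge0$, which vanish unless $c\in W_{k_i}$ and $c$ is available to $i$, such that
\[
 \sum_c|c|\,s_i(v_{i,c})\ge(1+\eta)x_i\ \text{ for every job }i,
 \qquad
 \sum_i v_{i,c}\le b_c-\eta\ \text{ for every cell }c.
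\]
\end{theorem}

\begin{proof}
Let $\bar\theta_{i,c}$ be the average of $\theta_i$ over $c$, and let $\mathcal C_i$ be the set of cells before time $t_{k_i-1}$. Feasibility and Jensen's inequality give
\begin{equation}\label{eq:avg}
 \sum_i\bar\theta_{i,c}\le\min\{1,b_c+\eta\},\qquad
 \sum_{c\in\mathcal C_i}|c|\,s_i(\bar\theta_{i,c})\ge x_i.
\end{equation}

Job $i$ will defer a fraction $\beta_{i,c}$ of its work in each cell $c\in\mathcal C_i$. It will catch up during $I_{k_i}$ with a constant allocation $y_i$. Define
\[
 y_i=\frac1{|I_{k_i}|}\sum_{c\in\mathcal C_i}(\beta_{i,c}+\eta)|c|\,\bar\theta_{i,c},
 \qquad Y_k=\sum_{i:k_i=k}y_i,
 \qquad \beta_c=\frac{Y_k+2\eta}{b_c+\eta}\ \text{ for }c\subseteq I_k,
\]
where $\beta_{i,c}=1$ if $c$ is a last cell or $c\notin W_{k_i}$, and $\beta_{i,c}=\beta_c$ otherwise. This is a valid recursion, because $Y_k=0$ for $k\le1$ and $y_i$ depends only on the $Y_l$ with $l<k_i$.

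We first bound $Y_k$. By definition,
\[
 \sum_{l\le k}Y_l|I_l|=\sum_{i:k_i\le k}\ \sum_{c\in\mathcal C_i}(\beta_{i,c}+\eta)|c|\,\bar\theta_{i,c}.
\]
Every cell on the right precedes $t_{k-1}$. By~\eqref{eq:avg}, the coefficients $\beta_{i,c}=\beta_c$ contribute at most $\sum_{l\le k-1}(Y_l+2\eta)|I_l|$. The coefficients of last cells contribute at most $\eta t_{k-1}$. Cells outside $W_{k_i}$ precede $t_{k-L}$, so their coefficients contribute at most $t_{k-L}\le\eta t_{k-1}$. The added $\eta$ contributes at most $\eta t_{k-1}$. The terms $Y_l|I_l|$ with $l<k$ now cancel, leaving $Y_k|I_k|\le5\eta t_{k-1}$. Since $b_c+\eta\ge1/\rho$, we obtain
\[
 Y_k\le5\eta/\eps,\qquad \beta_c\le7\rho\eta/\eps<1.
\]
Splitting the cells in the same way gives, for each job,
\begin{equation}\label{eq:time}
 \sum_{c\in\mathcal C_i}(\beta_{i,c}+\eta)|c|\le\Big(\frac{7\rho\eta}{\eps}+3\eta\Big)t_{k_i-1}\le\eps t_{k_i-1}=|I_{k_i}|.
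\end{equation}

Now set $v_{i,c^+}=(1-\beta_{i,c})\bar\theta_{i,c}$ for each $c\in\mathcal C_i$ that is not last. Set $v_{i,c}=y_i$ on the cells of $I_{k_i}$, and set all other entries to zero. The support lies in $W_{k_i}$. If $\bar\theta_{i,c}>0$, then $r_i\le\sup c\le\inf c^+$. Also $r_i\le T_i<t_{k_i-1}$. So only available cells are used.

Before $I_{k_i}$, job $i$ receives service at least $\sum_{c\in\mathcal C_i}(1-\beta_{i,c})|c|s_i(\bar\theta_{i,c})$. By~\eqref{eq:jensen} and~\eqref{eq:time}, it receives at least $\sum_{c\in\mathcal C_i}(\beta_{i,c}+\eta)|c|s_i(\bar\theta_{i,c})$ during $I_{k_i}$. By~\eqref{eq:avg}, the total is at least $(1+\eta)x_i$.

The total allocation on a successor cell $c^+\subseteq I_k$ is at most $(1-\beta_c)(b_c+\eta)+Y_k=b_c-\eta$. On any other cell $c\subseteq I_k$ it is $Y_k$, and $Y_k\le b_c-\eta$ because $\beta_c\le1$.
\end{proof}

Deferred work displaces later work, which is deferred in turn. The cancellation in the proof says that this process conserves the product of bandwidth and time. That is why the factor $\rho$ is paid only once, however often the budget changes.

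\section{Anchor Rule}\label{sec:anchor}

We next turn OPT into an assignment problem, and then restrict the choices of each job.

\subsection{Assignment Problem Statement}

We need the following parameters:
\[
 \gamma=\frac{\eta}{8LD},\quad S=\Big(1+\frac1\gamma\Big)^D,\quad
 \delta=\frac{\eta}{10LS},\quad R=\frac{S}{\gamma\delta},\quad
 \kappa=\frac{\delta}{2R(D+2)},\quad \zeta=\frac{\gamma\delta}{M}.
\]
Let $\Lambda$ be the least integer with $(1+\eps)^{1-\Lambda}\le\eps\kappa$. Only $\zeta$ depends on $M$, and $M\zeta\le\delta/2$. The numbers $1/\gamma$, $1/\delta$ and $\delta/\zeta$ are integers.

To work with rational data, compute a rational value in $[s_i(\theta)/(1+\eta),s_i(\theta)]$ at each multiple $\theta\in[0,1]$ of $\gamma\zeta$. Let $\tilde s_i$ be the least concave non-decreasing function above these values. Then $\tilde s_i\le s_i$ everywhere, and $\tilde s_i\ge s_i/(1+\eta)$ on the grid. A vector $v\in[0,1]^{W_k}$ \emph{serves} job $i$ if it vanishes on the cells unavailable to $i$ and $\sum_c|c|\tilde s_i(v_c)\ge x_i$.

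For $2\le k\le K+3\Lambda$, a \emph{shape of class $k$} is a vector $u\in\{0,\gamma,2\gamma,\dots,1\}^{W_k}$ whose largest entry is $1$. We extend it by zero outside $W_k$. Each shape gives several \emph{types} $\tau$ of class $k$:
\begin{itemize}
\item There is one \emph{large} type for each multiple $\sigma\in(\delta,1]$ of $\gamma\delta$. Job $i$ is \emph{eligible} for it if $\sigma u$ serves $i$. Its \emph{height} is then $a_i(\tau)=\sigma$.
\item There is one \emph{small} type. Job $i$ is eligible for it if $au$ serves $i$ for some multiple $a\in(0,\delta]$ of $\zeta$. Its height $a_i(\tau)$ is the least such $a$.
\end{itemize}
A class has at most $R$ types, of which at most $S$ are small. Write $u^\tau$ for the shape of $\tau$.

An \emph{assignment} places each job on a type for which it is eligible. Placing job $i$ in class $k$ costs
\[
 g_i(k)=f_i(t_{k-2}),
\]
which is non-decreasing in $k$. The \emph{mass} $m_\tau$ is the total height of the jobs on $\tau$. The \emph{load} of cell $c$ is $\sum_\tau m_\tau u^\tau_c$. An assignment has \emph{margin $j$} if every cell $c$ has load at most $b_c-j\eta/10$. It is \emph{feasible} if it has margin $0$. We use two facts repeatedly.
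\begin{enumerate}
\item[(F1)] In a feasible assignment, each class $k$ has total mass at most $D$. Indeed, each job of class $k$ adds its full height to some cell of $W_k$, and each load is at most $1$.
\item[(F2)] If no large mass increases and each small mass increases by at most $\delta$, the margin drops by at most one. Indeed, a cell is used by at most $LS$ small types, and $LS\delta=\eta/10$.
\end{enumerate}

\begin{proposition}\label{prop:assign}
Some assignment has margin $5$, uses only classes up to $K$, and costs at most $J^*$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:defer} to a schedule that finishes by $H$. Put $a_i=\max_c v_{i,c}>0$. As in (F1), the $a_i$ with $k_i=k$ sum to at most $D$.

Round the entries $v_{i,c}/a_i$ up to multiples of $\gamma$ to get a shape $u^i$ of class $k_i$. Round $a_i$ up to a multiple $a_i'$ of $\zeta$ if $a_i\le\delta$, and of $\gamma\delta$ otherwise. The vector $a_i'u^i$ dominates $(v_{i,c})_c$ and has the same support. Its entries are multiples of $\gamma\zeta$, so it serves job $i$. Place the job on the corresponding type, where its height is at most $a_i'$.

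We have $a_i'u^i_c\le v_{i,c}+2\gamma a_i+\zeta$ on $W_{k_i}$. A cell belongs to $L$ of the sets $W_k$. Its load is therefore at most $b_c-\eta+2\gamma LD+M\zeta\le b_c-\eta/2$. Since $T_i\ge t_{k_i-2}$, the assignment costs no more than the schedule. There are finitely many assignments, so the bound holds for the infimum $J^*$.
\end{proof}

\subsection{Postponing a Job}

The \emph{flat type} $\phi_k$ is the small type of class $k$ whose shape is $1$ on the cells of $I_k$ and $0$ elsewhere. A job needs very little height on a much later flat type.

\begin{proposition}\label{prop:decay}
Let job $i$ be eligible for a type $\tau$ of class $k$, and let $k+\Lambda\le k'\le K+3\Lambda$. Then $i$ is eligible for $\phi_{k'}$, and
\[
 a_i(\phi_{k'})\le\min\big\{a_i(\tau),\ \kappa(1+\eps)^{k+\Lambda-k'}a_i(\tau)+\zeta\big\}.
\]
\end{proposition}

\begin{proof}
Put $a=a_i(\tau)$. Eligibility implies $t_k\tilde s_i(a)\ge x_i$ and $r_i\le t_k\le t_{k'-1}$. Let
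\[
 \lambda=t_k/|I_{k'}|\le\kappa(1+\eps)^{k+\Lambda-k'}\le\delta.
\]
By concavity, $|I_{k'}|\,\tilde s_i(\lambda a)\ge t_k\tilde s_i(a)\ge x_i$. Round $\lambda a$ up to a multiple of $\zeta$. The result is at most $\min\{a,\delta\}$, because both numbers are multiples of $\zeta$.
\end{proof}

Summing over classes and using (F1), we find that every feasible assignment satisfies
\begin{equation}\label{eq:early}
 \sum_{i\text{ placed in a class}\,\le k}a_i(\phi_{k+\Lambda})\le\kappa D\,\frac{1+\eps}{\eps}+M\zeta\le1.
\end{equation}

\subsection{Computing the Anchors}\label{sec:lists}

For each type $\tau$ of class $k\le K$, sort the eligible jobs by non-increasing \emph{urgency}
\[
 d_i(\tau)=\frac{g_i(k+\Lambda)-g_i(k)}{a_i(\tau)}\ge0.
\]
The \emph{shortlist} $P_\tau$ is the shortest prefix with $\sum_{i\in P_\tau}a_i(\phi_{k+2\Lambda})\ge D+1$. If no prefix reaches this value, $P_\tau$ contains all eligible jobs. In both cases,
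\begin{equation}\label{eq:list}
 \sum_{i\in P_\tau}a_i(\phi_{k+2\Lambda})\le D+2.
\end{equation}
The \emph{anchor} $e_i$ is the least class of a type whose shortlist contains job $i$.

\begin{theorem}[Anchor Rule]\label{thm:anchor}
Every job has an anchor. Some assignment of margin $2$ and cost at most $J^*$ places every job $i$ in a class between $e_i$ and $e_i+3\Lambda$.
\end{theorem}

\begin{proof}
We modify the assignment of Proposition~\ref{prop:assign} in two stages.

\emph{Stage 1: every job is moved onto a type that shortlists it.}
In rounds $k=2,\dots,K$, process each type of class $k$ once. We maintain that all classes in use are at most $K$, that no large mass exceeds its initial value, and that no small mass exceeds its initial value by more than $2\delta$. By (F2), the assignment then stays feasible.

When $\tau$ is processed, let $X$ be the set of jobs on $\tau$ that are outside $P_\tau$. If $X$ is empty, do nothing. Otherwise $P_\tau$ omits an eligible job, so $\sum_{i\in P_\tau}a_i(\phi_{k+2\Lambda})\ge D+1$. By~\eqref{eq:early}, jobs now in classes up to $k+\Lambda$ contribute at most $1$ to this sum. Let $P'$ be the set of jobs of $P_\tau$ now in classes above $k+\Lambda$. Proposition~\ref{prop:decay} and (F1) give
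\[
 \sum_{i\in P'}a_i(\tau)\ge\sum_{i\in P'}a_i(\phi_{k+2\Lambda})\ge D\ge\sum_{i\in X}a_i(\tau).
\]
Choose an inclusion-minimal $X'\subseteq P'$ with $\sum_{X'}a_i(\tau)\ge\sum_Xa_i(\tau)$. Move $X'$ to $\tau$ and move $X$ to $\phi_{k+\Lambda}$. Here $k+\Lambda<K$, because $P'$ is nonempty.

Let $d^*\ge0$ be the least urgency in $P_\tau$. Moving $X$ costs at most $d^*\sum_Xa_i(\tau)$, and moving $X'$ saves at least $d^*\sum_{X'}a_i(\tau)$. So the cost does not increase.

If $\tau$ is large, then $|X'|=|X|$ and its mass is unchanged. If $\tau$ is small, its mass rises by at most $\delta$, by minimality of $X'$. The only other type that gains mass is $\phi_{k+\Lambda}$. Each job that it receives in round $k$ comes from the class-$k$ type that the job occupied at the start of the round. By (F1) and Proposition~\ref{prop:decay}, it gains at most $\kappa D+M\zeta\le\delta$ over the whole round. Thus a small type gains at most $\delta$ when it is processed, and at most $\delta$ in one earlier round. The invariant holds.

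Later rounds do not affect class $k$. So at the end every job lies in the shortlist of its type. In particular, $e_i$ exists and the class of job $i$ is at least $e_i$.

\emph{Stage 2: no job stays far beyond its anchor.}
Move each job $i$ whose class exceeds $e_i+3\Lambda$ to $\phi_{e_i+3\Lambda}$. The cost does not increase. The jobs with anchor $k$ belong to at most $R$ shortlists of class $k$. By~\eqref{eq:list}, their heights on $\phi_{k+2\Lambda}$ sum to at most $R(D+2)$. Apply Proposition~\ref{prop:decay} with $\tau=\phi_{k+2\Lambda}$. It shows that these jobs are eligible for $\phi_{k+3\Lambda}$, and that this type gains at most $\kappa R(D+2)+M\zeta\le\delta$.

Over both stages, each small mass rises by at most $3\delta$ and no large mass rises. By (F2), margin $2$ remains.
\end{proof}

Keeping only the densest jobs of each period is a step in the schemes of Afrati \emph{et al.}~\cite{afrati}, and Sitters~\cite{sitters} exploits the low price of repeating much earlier work. A new difficulty here is that a job can become far more efficient when it is given more time. For this reason a shortlist is sorted by heights in class $k$, but cut off by heights in class $k+2\Lambda$.

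\section{QuotaFill Algorithm}\label{sec:quota}

\subsection{Preliminary Results}

For $2\le k\le K$, let $G_k$ be the set of jobs with anchor $k$. A \emph{quota} for $G_k$ is a vector $q$ with an entry $q_\tau\in[0,D+1]$ for each type in classes $k,\dots,k+3\Lambda$, and with all other entries zero. For a large type of height $\sigma$, the entry must be a multiple of $\sigma$. For a small type, it must be a multiple of $\delta/(3\Lambda+1)$. The number of quotas for a group is at most
\[
 Q=\big(1+(D+1)(3\Lambda+1)/\delta\big)^{R(3\Lambda+1)}.
\]

Let $V_k(q)$ be the value of the following linear program, or $\infty$ if it is infeasible. It has a variable $z_{i\tau}\ge0$ for each $i\in G_k$ and each type $\tau$ in classes $k,\dots,k+3\Lambda$ for which $i$ is eligible.
\begin{equation}\label{eq:lp}
 \min\ \sum_{i,\tau}g_i(\mathrm{class}(\tau))\,z_{i\tau}
 \quad\text{subject to}\quad
 \sum_\tau z_{i\tau}=1\ \ \forall i,\qquad
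 \sum_i a_i(\tau)z_{i\tau}\le q_\tau\ \ \forall\tau.
\end{equation}
The \emph{Quota Selection Problem} chooses one quota $q^k$ for each group:
\[
 \text{QSP:}\quad\min\ \sum_kV_k(q^k)
 \quad\text{subject to}\quad
 \sum_k\sum_\tau q^k_\tau u^\tau_c\le b_c-\eta/10\ \text{ for every cell }c.
\]

\begin{proposition}\label{prop:qsp}
QSP has value at most $J^*$. Given the values $V_k(q)$, it can be solved by a dynamic program with $O(KQ^{L+3\Lambda+1})$ transitions.
\end{proposition}

\begin{proof}
Take the assignment of Theorem~\ref{thm:anchor}. Let $q^k_\tau$ be the mass that $G_k$ places on $\tau$, rounded up to a permitted value. This is possible by (F1). Large entries need no rounding. A small type is used by at most $3\Lambda+1$ groups, so its total rises by at most $\delta$. By (F2), the quotas satisfy the constraints of QSP. The assignment itself shows that $\sum_kV_k(q^k)\le J^*$.

The constraint of a cell in $I_l$ involves only the groups $k$ with $l-3\Lambda\le k\le l+L-1$. So we may choose the quotas in order of $k$, keep the last $L+3\Lambda$ of them as the state, and check each constraint when its last quota is chosen.
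\end{proof}

The next step is the rounding of Shmoys and Tardos~\cite{st}. We include the argument because large types must incur no overflow.

\begin{proposition}\label{prop:round}
A solution of QSP with finite value can be turned into a feasible assignment of no greater cost, in time polynomial in the size of the programs~\eqref{eq:lp}.
\end{proposition}

\begin{proof}
Combine optimal solutions $z$ of the programs~\eqref{eq:lp}, and put $q_\tau=\sum_kq^k_\tau$. Give each type $\lceil\sum_iz_{i\tau}\rceil$ seats of capacity one. Pour the fractions $z_{i\tau}$ into these seats in order of non-increasing height, filling each seat before starting the next. The result is a fractional matching of jobs to seats that covers every job. The bipartite matching polytope is integral. Hence a minimum-cost matching that covers all jobs on the same support costs no more.

A large type of height $\sigma$ has at most $q_\tau/\sigma$ seats, because that ratio is an integer. Its mass is thus at most $q_\tau$. On a small type, the job in the first seat has height at most $\delta$. The job in any later seat is no higher than the average height poured into the preceding seat, which is full. The mass is thus at most $q_\tau+\delta$. By (F2), the assignment is feasible.
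\end{proof}

\subsection{Main Algorithm}

\begin{algorithm}
\caption{QuotaFill}\label{alg:quota}
\begin{algorithmic}[1]
\STATE Build the cells of $I_{3-L},\dots,I_{K+3\Lambda}$, the types, and all heights $a_i(\tau)$.
\STATE Compute the shortlists and anchors of Section~\ref{sec:lists}.
\STATE Solve~\eqref{eq:lp} for every group and quota, and then solve QSP.
\STATE Round the solution to an assignment by Proposition~\ref{prop:round}.
\STATE If job $i$ is on type $\tau$, give it bandwidth $a_i(\tau)u^\tau_c$ in each cell $c$ until it completes.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:quota} collects the steps. Its guarantee is our main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, for every $\eps\in(0,1]$ one can deterministically compute a feasible piecewise constant schedule with
\[
 \sum_{i=1}^Mf_i\Big(\frac{T_i}{1+\eps}\Big)\le J^*.
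\]
The running time is $2^{2^{\mathrm{poly}(\rho/\eps)}}$ times a polynomial in the input size, whose degree does not depend on $\eps$ or $\rho$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:qsp} and~\ref{prop:round}, QuotaFill finds a feasible assignment of cost at most $J^*$. The resulting schedule respects the budget, because $b_c\le B(t)$ on $c$. It uses only available cells, so it respects the release times. Since $\tilde s_i\le s_i$, a job in class $k$ completes by $t_k$. Hence
\[
 f_i\big(T_i/(1+\eps)^2\big)\le f_i(t_{k-2})=g_i(k).
\]
Sum over the jobs, and run the algorithm with $1/\lceil3/\eps\rceil$ in place of $\eps$. This gives the stated bound.

The numbers $L$, $D$, $1/\gamma$ and $\Lambda$ are polynomial in $\rho/\eps$. The numbers $S$, $R$ and $1/\delta$ are at most $2^{\mathrm{poly}(\rho/\eps)}$. Thus $Q^{L+3\Lambda+1}\le2^{2^{\mathrm{poly}(\rho/\eps)}}$. The number $K$ and the encoding lengths of the cells are polynomial in the input size and $\rho/\eps$. Each $\tilde s_i$ needs $M/(\gamma^2\delta)$ evaluations, and each height needs at most $M/\gamma$ tests. The rest consists of sorting, at most $KQ$ linear programs, the dynamic program and one matching.
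\end{proof}

\begin{corollary}\label{cor:main}
Under the same assumptions and within the same time bound, one can compute:
\begin{enumerate}
\item a $(1+\eps)$-approximation for $\sum_iw_iT_i$ with arbitrary weights $w_i\ge0$, and for $(\sum_iw_iT_i^q)^{1/q}$ with any fixed integer $q\ge1$;
\item if $B$ is constant and all $r_i=0$, a schedule of cost at most $J^*$ on a system that is faster by the factor $1+\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $f_i(T)=w_iT^q$. For the second, use the allocations $\theta_i((1+\eps)t)$ with the speedups $(1+\eps)s_i$. Job $i$ then completes at $T_i/(1+\eps)$.
\end{proof}

The factor $1+\eps$ applies to completion times measured from time zero. With nonzero release times, it does not give a $(1+\eps)$-approximation for flow time.

\section{Discussion: Limits for More General Problems}\label{sec:hard}

The general problem of~\cite[Section~7]{smartfill} allows any budget $B(t)$ and time-dependent speedups $s_i(\theta,t)$. The CDR Rule still holds there. We show that each of the two extensions nevertheless rules out an approximation scheme. The auxiliary notation of Sections~\ref{sec:defer}--\ref{sec:quota} is not used below.

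\subsection{A Slot System from Label Cover}

A \emph{Label Cover} instance is a $d$-regular bipartite graph on $U\cup V$, with $|U|=|V|=n$, together with a map $\pi_e:[Z]\to[Z]$ for each edge, where $Z\ge2$. A labeling of the vertices \emph{satisfies} $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$.

We use the following standard consequence of the PCP theorem and parallel repetition~\cite{almss,raz,feige}.\footnote{The usual construction is biregular, with degrees $d_U$ and $d_V$. Take $d_U$ copies of each left vertex and $d_V$ copies of each right vertex, and join all copies of adjacent vertices. This makes the graph regular and preserves the largest satisfiable fraction.} For every integer $\ell\ge1$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\ell)}$ into an instance with $d,Z\le2^{O(\ell)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-\ell}$ fraction of them.

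For each $u\in U$ and $a\in[Z]$, create $Z$ \emph{left jobs} $(u,a)$ of width $\omega_i=1$. For each $v\in V$ and $b\in[Z]$, create one \emph{right job} $(v,b)$ of width $\omega_i=Z$. All $M=nZ^2+nZ$ jobs have size $d$ and release time $0$. The objective is $J=\sum_iT_i$.

The \emph{slots} are disjoint half-open time intervals. For each edge $e=(u,v)$, create:
\begin{itemize}
\item one slot in $[0,1]$ of capacity $Z^2-Z$, open to the left jobs of $u$;
\item for each $b\in[Z]$, one slot $(e,b)$ in $[Z,Z+1]$ of capacity $Z$, open to the right job $(v,b)$ and to the left jobs $(u,a)$ with $\pi_e(a)=b$;
\item one slot in $[Z^2,Z^2+1]$ of capacity $Z$, open to the right jobs of $v$.
\end{itemize}
We call these three periods the \emph{phases}. Number the slots $j=1,\dots,N$, where $N=nd(Z+2)$, and write $C_j$ for the capacity of slot $j$. Given a schedule, let $h_{ij}$ be $C_j/\omega_i$ times the average fraction of the budget held by job $i$ during slot $j$. Then $\sum_i\omega_ih_{ij}\le C_j\le Z^2$.

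A choice of slot lengths, budgets and speedups \emph{realizes} the system if two conditions hold.
\begin{enumerate}
\item[(R1)] A job $i$ that holds the fraction $\omega_i/C_j$ of the budget throughout a slot $j$ open to it receives service at least $1$ there.
\item[(R2)] Every schedule has \emph{leaks} $\lambda_i\ge0$ with $\sum_i\lambda_i\le n/8$ and the following property. For $t\in\{Z,Z^2\}$, the service of job $i$ up to time $t$ is at most $\lambda_i+\sum_j\min\{1,h_{ij}\}$. The sum is over the slots open to $i$ that end by $t$.
\end{enumerate}

\begin{proposition}\label{prop:gap}
Let $g=2^{\ell/3}/17$. In any realization, $J^*\le6nZ^2$ if the formula is satisfiable, and $J^*\ge gnZ^2$ otherwise.
\end{proposition}

\begin{proof}
Suppose a labeling satisfies all edges. Call a job \emph{chosen} if it carries the label of its vertex. Share each first-phase slot at $u$ equally among the $Z^2-Z$ unchosen left jobs of $u$. For $e=(u,v)$, give slot $(e,b)$ to the right job $(v,b)$ if that job is unchosen. Otherwise share it among the $Z$ chosen left jobs of $u$, to which it is open because $e$ is satisfied. Give the third-phase slots to the chosen right jobs. Every job gets $d$ slots and completes by (R1). Therefore
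\[
 J\le nZ^2+2nZ(Z+1)+n(Z^2+1)\le6nZ^2.
\]

Now suppose that the formula is unsatisfiable and some schedule has $J\le gnZ^2$. A random labeling satisfies a $1/Z$ fraction of the edges in expectation. So $Z\ge2^\ell$, and $g\le Z/8$. Call job $i$ \emph{late} if $Z<T_i\le Z^2$, and \emph{very late} if $T_i>Z^2$. At most $gnZ$ jobs are late and at most $gn$ are very late. Let $\mathcal L_v$ be the set of labels $b$ for which $(v,b)$ is very late.

Fix $u\in U$. Each pair of a late job $i=(u,a)$ and an edge $e=(u,v)$ determines a second-phase slot $j=(e,\pi_e(a))$. Let $p_u$ be the number of pairs with $\pi_e(a)\in\mathcal L_v$. Let $o_u$ be the sum of $h_{ij}$ over the other pairs. The left jobs of $u$ have total size $dZ^2$, and their first-phase slots have total capacity $d(Z^2-Z)$. Summing (R2) over those that are not very late gives
\[
 p_u\ge dZ-E_u,\qquad
 E_u=o_u+d\cdot\#\{\text{very late jobs of }u\}+\sum_{i\text{ at }u}\lambda_i.
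\]
If a right job $i$ is not very late, then $\sum_jh_{ij}\ge d-\lambda_i$ over its $d$ second-phase slots. It therefore leaves capacity at most $Z\lambda_i$ in those slots to the left jobs. It follows that
\[
 \sum_uE_u\le Z\sum_i\lambda_i+dgn\le ndZ/4.
\]

So at least $n/2$ vertices $u$ have $p_u\ge dZ/2$. At most $n/4$ vertices $u$ have more than $4gZ$ late jobs. Hence at least $n/4$ vertices $u$ have a late job $(u,a_u)$ such that $\pi_e(a_u)\in\mathcal L_v$ for at least $d/(8g)$ edges $e=(u,v)$. This gives at least $nd/(32g)$ such edges in total.

At most $n/(64g)$ vertices $v$ have $|\mathcal L_v|>64g^2$. After removing their edges, at least $nd/(64g)$ of the edges above remain. Label each selected $u$ by $a_u$, label each $v$ with $\mathcal L_v\ne\emptyset$ by a uniformly random element of $\mathcal L_v$, and label the rest arbitrarily. The expected satisfied fraction is at least
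\[
 \frac1{64g}\cdot\frac1{64g^2}=(16g)^{-3}>2^{-\ell},
\]
a contradiction.
\end{proof}

The use of two costly choices in series resembles Label Cover reductions for capacitated network design~\cite{cckk}. It remains to build all the slots out of a single resource.

\subsection{Hardness of the General Problem}

\begin{theorem}\label{thm:hard}
Consider $J=\sum_iT_i$ with all jobs released at time zero. Let all speedups be strictly increasing, strictly concave and continuously differentiable in $\theta$.
\begin{enumerate}
\item[(a)] Suppose the speedups are time-independent and $B(t)$ is any positive piecewise constant function, given in binary. Then approximating $J^*$ within any constant factor is NP-hard. For every $\xi\in(0,1)$, there is no polynomial-time $2^{\log^{1-\xi}M}$-approximation of $J^*$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{\mathrm{polylog}\,\nu})$.
\item[(b)] Suppose $B(t)=1$, the speedups are piecewise constant in $t$, and $s_i(\theta,t)\le\rho\,s_i(\theta,t')$ for all $i,\theta,t,t'$. There is an absolute constant $c>0$ such that, for every sufficiently large constant $\rho$, approximating $J^*$ within $\rho^c$ is NP-hard.
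\end{enumerate}
\end{theorem}

\begin{proof}
For an integer $A\ge2$, let $\psi(h)=(1+1/A)\,h\,(1+h^A)^{-1/A}$. Its derivative $(1+1/A)(1+h^A)^{-1-1/A}$ is positive, continuous and strictly decreasing. Since $(1+1/A)^A\ge2$,
\[
 \min\{1,h\}\le\psi(h)\le(1+1/A)\min\{1,h\}.
\]

(a) We give each slot its own scale of bandwidth. Take $A=32MN^2Z^2$. Slot $j$ has length $A^{-j}$ and budget $C_jA^{2j}$. The lengths sum to at most $1$, so the slots fit in their phases. Outside the slots, the budget is $1$. Put
\[
 s_i(\theta)=\sum_{j'\text{ open to }i}A^{j'}\,\psi\Big(\frac{\theta}{\omega_iA^{2j'}}\Big).
\]
By Jensen's inequality, the service of job $i$ in slot $j$ is at most
\[
 \sum_{j'\text{ open to }i}A^{j'-j}\,\psi\big(h_{ij}A^{2(j-j')}\big),
\]
with equality for a constant allocation. The term $j'=j$ gives (R1), and it is at most $\min\{1,h_{ij}\}+1/A$. A term with $j'<j$ is at most $2/A$. A term with $j'>j$ is at most $2h_{ij}A^{j-j'}\le2Z^2/A$. Outside the slots, the service rate is at most $s_i(1)\le2N/A$. So (R2) holds with $\lambda_i=4N^2Z^2/A=1/(8M)$.

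All numbers have $O(N\log A)$ bits, so the construction takes time $\nu^{O(\ell)}$. Proposition~\ref{prop:gap} gives a gap of $2^{\ell/3}/102$. Constant $\ell$ proves the first claim. For the second, take $\ell=\lceil\log^q\nu\rceil$ with a constant $q>1/\xi$. Then $\log M=O(\ell^{1+1/q})$, and the gap exceeds $2^{\log^{1-\xi}M}$ for large $\nu$.

(b) Take $A=48dZ^3$ and give every slot length $1/N$. Put
\[
 s_i(\theta,t)=\begin{cases}
 N\psi(C_j\theta/\omega_i)&\text{if $t$ lies in a slot $j$ open to $i$},\\
 (N/A)\,\psi(\theta)&\text{otherwise}.
 \end{cases}
\]
Condition (R1) is immediate. In an open slot, the service is at most $\psi(h_{ij})\le\min\{1,h_{ij}\}+h_{ij}/A$. The excess terms $h_{ij}/A$ sum to at most $NZ^2/A$. Service of the second kind accrues to all jobs together at rate at most $2N/A$. The total leak up to time $Z^2$ is therefore at most $3NZ^2/A\le6ndZ^3/A=n/8$, which proves (R2).

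For an open slot, $1\le C_j/\omega_i\le Z^2$, so $\psi(\theta)\le\psi(C_j\theta/\omega_i)\le Z^2\psi(\theta)$. The speedups thus vary over time by a factor of at most $AZ^2\le2^{c'\ell}$, for an absolute constant $c'$. Choose $\ell=\lfloor(\log_2\rho)/c'\rfloor$. For large $\rho$, the gap $2^{\ell/3}/102$ exceeds $\rho^{1/(4c')}$.
\end{proof}

Part (b) is tight up to the exponent. In that setting, apply Corollary~\ref{cor:main} to the concave functions $\bar s_i(\theta)=\min_ts_i(\theta,t)$. Any schedule for the true speedups, slowed down by the factor $\rho$, completes its jobs under $\bar s_i$. Any schedule for $\bar s_i$ completes its jobs no later under the true speedups. This gives a $(1+\eps)\rho$-approximation. So unless $\mathrm P=\mathrm{NP}$, the best ratio in that setting is $\rho^{\Theta(1)}$.

Part (a) also separates concave speedups from linear ones, for which an approximation scheme exists under every budget profile~\cite{mv}.

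\section{Conclusion}

With time-independent concave speedups and a budget of bounded fluctuation, the optimal completion order is not needed in order to schedule almost optimally. The Deferral and Anchor Rules leave each job a bounded number of choices, and QuotaFill coordinates them. This gives an efficient approximation scheme for heterogeneous jobs with arbitrary weights and release times. Dropping either of the two assumptions rules out such a scheme unless $\mathrm P=\mathrm{NP}$.

The doubly exponential dependence on $\rho/\eps$ makes QuotaFill impractical as it stands, and we have not implemented it. Reducing this dependence and treating objectives that are not sums of job costs remain open.

\end{document}
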